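# Bias of the Kernel Gain Function Approximation in the Feedback Particle Filter: The Critical Moment under a Lyapunov Condition Is Six for $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel (diffusion map) algorithm approximates the gain function of the feedback particle filter for a density $\rho=e^{-V}$ on $\mathbb R^d$ and an observation function $h$. Its bias is the $L^2(\rho)$ error that remains at bandwidth $\epsilon$ with infinitely many particles. Taghvaei, Mehta and Meyn stated that the bias is $O(\epsilon)$ whenever $\frac12|\nabla V|^2-\Delta V\to\infty$ and $h\in H^1(\rho)$. We show that, under this condition on $V$ and for $d\ge2$, the critical number of moments of $h$ is six. If $h\in L^p(\rho)$ for some $p>6$, the bias tends to zero. In contrast, there is a smooth example in which $h$ and all its derivatives lie in $L^p(\rho)$ for every $p<6$, and the bias is infinite at every bandwidth. The case $p=6$ is left open. The rate $O(\epsilon)$ is recovered when, in addition to the condition on $V$, both $V$ and $h$ are smooth with polynomially bounded derivatives. A scalar example with $h(x)=x$ shows that the condition on $V$ cannot be replaced by a Poincaré inequality.

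## I. INTRODUCTION

The subject of this paper is the bias of the kernel-based gain approximation in the feedback particle filter (FPF). The filter [5] is designed for the model

$$\text{Signal:}\quad dX_t=a(X_t)\,dt+dB_t,\qquad\quad \text{Observation:}\quad dZ_t=h(X_t)\,dt+d\tilde B_t,$$

with $X_t\in\mathbb R^d$, $Z_t\in\mathbb R$ and independent Wiener processes $B,\tilde B$. Each particle is a controlled copy of the signal:

$$\text{FPF:}\quad dX^i_t=a(X^i_t)\,dt+dB^i_t+\mathsf K_t(X^i_t)\circ\Big(dZ_t-\frac{h(X^i_t)+\hat h_t}{2}\,dt\Big).$$

Fix a time, let $\rho$ be the conditional density of a particle, and put $\hat h=\int h\rho$. The gain is $\mathsf K=\nabla\phi$, where

$$\text{PDE:}\quad -\Delta_\rho\phi:=-\rho^{-1}\nabla\cdot(\rho\nabla\phi)=h-\hat h.\tag{1}$$

The kernel-based algorithm of [3] solves (1) by replacing the semigroup $e^{\epsilon\Delta_\rho}$ with the diffusion map $T_\epsilon$ of Coifman and Lafon [7]. Taghvaei, Mehta and Meyn [1] split its error into bias and variance. Their Theorem 2 states that the bias is $O(\epsilon)$ if $\rho$ satisfies a Lyapunov condition and $h\in H^1(\rho)$. The proof is a sketch, which relies on $T_\epsilon$ inheriting the spectral gap of $\Delta_\rho$.

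Subsequent work uses stronger hypotheses on the density. The journal paper [2], which describes [1] as preliminary, is the closest to ours. It proves a spectral gap and a bias estimate when $V$ is quadratic up to a $C_b^\infty$ perturbation and $h,\nabla h\in L^4(\rho)$. Its Remark 2.1 conjectures that this hypothesis can be relaxed, and proposes Gaussian convolutions of compactly supported densities. A spectral gap for a class of potentials with bounded Hessian is proved in [4]. Pathiraja and Stannat [8] bound the kernel gain for strongly log-concave densities. Spectral convergence on the torus is studied in [9], and the leading error in the invariant density and drift of the diffusion map is computed in [10].

We return to the hypothesis on $\rho$ made in [1] and determine how much it can deliver. The contributions are:

1. An example, for each $d\ge2$, where $T_\epsilon$ has no spectral gap and the bias is infinite for every $\epsilon>0$, although $h$ has all moments of order below six.
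2. A matching positive result: for every density satisfying the Lyapunov condition, a moment of order above six makes the bias tend to zero. The rate is $O(\epsilon)$ when $V$ and $h$ are smooth with polynomially bounded derivatives. This includes the densities proposed in [2].
3. An example with linear $h$ where $\rho$ satisfies only a Poincaré inequality and the bias is unbounded as $\epsilon\downarrow0$.

Sec. II states the problem and Sec. III defines the approximation. The main results are in Sec. IV and the constructions are in Sec. V. The proofs are in the Appendix.

**Notation.** $L^p=L^p(\mathbb R^d,\rho)$ has norm $\|\cdot\|_p$, and $H^1=\{f: f,\nabla f\in L^2\}$. Integrals with no stated measure are with respect to Lebesgue measure. We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\ell=\sqrt\epsilon$. The bandwidth ranges over $(0,\epsilon_0]$, where $\epsilon_0<\infty$ is arbitrary. Positive constants $c,C$ may depend on $\rho$, $\epsilon_0$ and the exponents in use. They do not depend on $\epsilon$ unless this is stated.

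## II. PRELIMINARIES

### A. Problem Statement

The first two assumptions below are those of [1]. The third is used only for the rate.

- **Assumption A1:** $\rho=e^{-V}$ with $V\in C^2$, and $W:=\frac14|\nabla V|^2-\frac12\Delta V\to\infty$ as $|x|\to\infty$.
- **Assumption A2:** $h\in H^1$.
- **Assumption A3:** $V,h\in C^\infty$, and each of their derivatives of order $\ge0$ is bounded by a polynomial.

**Problem statement:** Find the exponents $p$ for which (A1) and $h\in L^p$ guarantee that the bias tends to zero as $\epsilon\downarrow0$.

### B. Existence-Uniqueness

Assumption (A1) implies the Poincaré inequality [11, Sec. 4.6]: for some $\lambda_1>0$,

$$\inf_{b\in\mathbb R}\|F-b\|_2^2\le\lambda_1^{-1}\|\nabla F\|_2^2.\tag{2}$$

By truncation about a median, (2) holds for every $C^1$ function $F$, whether or not $F$ is known to be in $L^2$. For $h\in L^2$, (2) and the Riesz representation theorem give a unique zero-mean weak solution $\phi\in H^1$ of (1). It satisfies $\|\mathsf K\|_2\le\lambda_1^{-1/2}\|h\|_2$; cf. [6, Theorem 2.2].

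## III. KERNEL-BASED APPROXIMATION

**Markov operator:** Let $g(x,y)=(4\pi\epsilon)^{-d/2}e^{-|x-y|^2/4\epsilon}$ and $Gf(x)=\int g(x,y)f(y)\,dy$. Define

$$q=G\rho,\qquad w=\frac{\rho}{\sqrt q},\qquad n=Gw,\qquad T_\epsilon f=\frac{G(wf)}{n},\qquad \rho_\epsilon=wn .$$

This is the operator of [1]. We usually write $T$ for $T_\epsilon$, and $P(x,dy)$ for its transition kernel. It is reversible with respect to the unnormalized density $\rho_\epsilon$. Its energy is

$$\mathcal E(f)=\int\Gamma f\;\rho_\epsilon,\qquad \Gamma f(x)=\frac1{2\epsilon}\int\big(f(y)-f(x)\big)^2P(x,dy),$$

and $\mathcal E(\cdot,\cdot)$ denotes the associated bilinear form.

**Fixed-point equation and gain:** The infinite-particle form of Algorithm 1 in [1] is

$$\phi_\epsilon=T\phi_\epsilon+\epsilon(h-\hat h_\epsilon),\qquad \hat h_\epsilon=\frac{\int h\rho_\epsilon}{\int\rho_\epsilon}.\tag{3}$$

This is also equation (4.2) of [2]. Solutions are sought in $L^1(\rho_\epsilon)$. Integration against $\rho_\epsilon$ shows that no other centering constant is possible. The two gain formulae of [1] are

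$$\text{(G1)}\quad \mathsf K_\epsilon=\nabla T\phi_\epsilon+\epsilon\nabla h,\qquad\qquad \text{(G2)}\quad \mathsf K_\epsilon=\nabla T\phi_\epsilon+\epsilon\nabla Th .$$

The *bias* is $\|\mathsf K_\epsilon-\mathsf K\|_2$.

Since $T$ need not have a spectral gap, even the solvability of (3) requires proof. The following inequality, a weak Poincaré inequality in the spirit of [12], takes the place of the gap.

**Proposition 1.** *Assume (A1).*

*(i) For $1\le r<3/2$ and every measurable $f$,*
$$\inf_{b\in\mathbb R}\|f-b\|_r^2\le C\,\mathcal E(f).\tag{4}$$

*(ii) If $h\in L^p$ with $p>3$, then (3) has a solution, unique up to an additive constant. It has finite energy, and $T\phi_\epsilon$ and $Th$ are smooth.*

## IV. ERROR ANALYSIS

**Theorem 1.** *Let $d\ge1$, assume (A1), and let $h\in L^p$ with $6<p<\infty$. The gain (G2) has the following properties.*

1. *(Stability) $\|\mathsf K_\epsilon\|_2\le C\|h\|_p$ for all $\epsilon\in(0,\epsilon_0]$.*
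2. *(Convergence) $\|\mathsf K_\epsilon-\mathsf K\|_2\to0$ as $\epsilon\downarrow0$.*
3. *(Rate) If (A3) also holds, then $\|\mathsf K_\epsilon-\mathsf K\|_2=O(\epsilon)$.*

*Parts 2 and 3 hold for (G1) as well, provided $\nabla h\in L^2$.*

The order $\epsilon$ in part 3 is attained in the linear Gaussian case [1, Proposition 2]. The next theorem shows that the exponent six cannot be lowered, however many derivatives $h$ has.

**Theorem 2.** *For each $d\ge2$ there are a smooth density $\rho$ satisfying (A1) and a smooth function $h$, which lies in $L^p$ together with all its derivatives for every $p<6$, such that for every $\epsilon>0$:*

1. *(Bias) Equation (3) is solvable and $\mathsf K_\epsilon$ is smooth, but $\|\mathsf K_\epsilon-\mathsf K\|_2=\infty$ for both (G1) and (G2).*
2. *(Spectral gap) $T_\epsilon$ has no spectral gap in $L^2(\rho_\epsilon)$. Moreover, (4) fails for every $r>3/2$.*

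This example satisfies (A1)-(A2), so the bias estimate of [1, Theorem 2] does not hold under those assumptions alone. There is no conflict with [2], whose class of densities is smaller.

The proof sketch in [1] uses (A1) through the constant $\lambda_1$. One might therefore hope that (2) is enough when $h$ is well behaved. This is false even for linear $h$.

**Proposition 2.** *There is a smooth positive density on $\mathbb R$ that satisfies (2) and has the following property. For $h(x)=x$, equation (3) is solvable for every $\epsilon\le1$, and along a sequence $\epsilon_k\downarrow0$,*
$$\|\mathsf K_{\epsilon_k}-\mathsf K\|_2\ge\epsilon_k^{-1/6+o(1)}$$
*for both (G1) and (G2).*

**Remark 1.** We do not decide the endpoint $p=6$, nor whether six is critical when $d=1$. No rate is claimed without (A3). The variance is not studied here.

## V. EXAMPLES

### A. Gaussian mixtures

Let $\rho=\mathcal N(0,\Sigma)*\mu$, where $\Sigma$ is positive definite and $\mu$ is a probability measure with compact support. For a finite measure $\tilde\mu$ with the same support,
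$$V(x)=\tfrac12x\cdot\Sigma^{-1}x-\log\int e^{x\cdot\Sigma^{-1}y}\,\tilde\mu(dy).$$
The derivatives of the logarithm are cumulants of a bounded random vector, so they are bounded. Hence $V$ satisfies (A1) and (A3). By Theorem 1, the bias is $O(\epsilon)$ for every $h$ as in (A3). This covers the class proposed in [2, Remark 2.1] and the bimodal example simulated in [1].

### B. The example for Theorem 2

The density is a mixture of rotated copies of one thin ridge. Put $\alpha_0=A_0=0$, and $\alpha_k=4^{-k}$, $A_k=k!$ for $k\ge1$. Let $v_k=(\cos\alpha_k,\sin\alpha_k,0,\dots,0)$ and $D_k(x)=\operatorname{dist}(x,\mathbb Rv_k)$. Define

$$\rho=c_0\sum_{k\ge0}e^{-A_k}\rho^{(k)},\qquad \rho^{(k)}(x)=\exp\big(-\langle x\cdot v_k\rangle^{3/2}-D_k(x)^4\big),\tag{5}$$

$$h(x)=\sum_{k\ge1}e^{(1/6+1/k)A_k}\,\chi(x-z_k),\qquad z_k=A_k^{3/5}v_k.\tag{6}$$

Here $c_0$ is the normalizing constant, and $\chi\ge0$ is a nonzero smooth function supported in the unit ball.

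The following heuristic explains the number six. Write $A=A_k$, and take a point of ridge $k$ at distance $\xi\sqrt{4\epsilon A}$ from ridge $0$, with $\xi<1$. There $\rho\approx e^{-A}$, but $q\approx e^{-A\xi^2}$, because $q$ is dominated by the heavier ridge. Division by $\sqrt q$ therefore suppresses the weight $w$.

The conductance $w(x)w(y)g(x,y)$ is about $e^{-A(2-\xi^2)}$ for a step along ridge $k$. It is about $e^{-A(1+\xi^2/2)}$ for a jump to ridge $0$. The best way out of ridge $k$ is at $\xi^2=2/3$, where both equal $e^{-4A/3}$.

The outer part of the ridge has mass about $e^{-A}$, so it traps the chain for about $e^{A/3}$ steps. A source of height $H$ in the trap produces $\phi_\epsilon\approx He^{A/3}$. The $L^2$ norm of this response is $He^{-A/6}$, which is the $L^6$ norm of the source.

### C. The example for Proposition 2

Let $\eta_k=e^{-k!}$ for $k\ge2$. Choose a smooth even function $\nu$ such that

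- $\nu=\eta_k$ where $|x-k|\le\eta_k$;
- $\eta_k\le\nu\le1$ where $|x-k|\le\eta_k+\eta_k^2$;
- $\nu=1$ on the rest of $[0,\infty)$.

The density is

$$\rho(x)=c_0\,\nu(x)\,e^{-\langle x\rangle}.\tag{7}$$

## APPENDIX

### A. Estimates for the kernel

This subsection assumes (A1). Put $u=\sqrt\rho$, so that $\Delta u=Wu$.

**Lemma 1.**

*(i) $\rho(x)\le C\ell^{-d}\int_{B(x,\ell)}\rho$ for all $x$.*

*(ii) $u(x)\le Ce^{-|x|}$ and $\int|\nabla u|^2<\infty$.*

*(iii) For every $\beta\ge1$, the normalization of $\rho^\beta$ satisfies a Poincaré inequality.*

*Proof.* (i) Since $W$ is bounded below, $\Delta\rho\ge2W\rho\ge-b^2\rho$ for some $b$. Thus $\rho(x)\cosh(bt)$ is subharmonic on $\mathbb R^{d+1}$. Apply the mean value inequality at $(x,0)$.

(ii) By (i) and the integrability of $\rho$, $u\to0$ at infinity. Choose a ball about the origin outside which $W\ge1$, and choose $C$ so that $v=u-Ce^{-|x|}\le0$ on that ball. Outside it, $\Delta v\ge v$, so $v$ has no positive maximum. Hence $v\le0$. For a cutoff $0\le\zeta\le1$, testing $\Delta u\ge-Cu$ with $\zeta^2u$ gives $\int\zeta^2|\nabla u|^2\le C\int(1+|\nabla\zeta|^2)u^2$. Let $\zeta\uparrow1$ with bounded gradient.

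(iii) The potential $\beta V$ satisfies (A1), since $\frac{\beta^2}4|\nabla V|^2-\frac\beta2\Delta V\ge\beta W$. ∎

To measure how far $\rho(x)$ lies below the nearby mass, we use the exponential probability kernel $\kappa(z)=c_d\ell^{-d}e^{-|z|/\ell}$. Define

$$m=\kappa*\rho,\qquad \tau=\frac m\rho,\qquad \sigma^2(x)=\frac1\epsilon\int|y-x|^2P(x,dy).$$

Note that $\int\tau\rho=1$.

**Lemma 2.** *Let $0<\delta<1$ and $\gamma=\frac13+2\delta$. Then*

$$q\ge c\rho,\qquad w\le Cu,\qquad n\le C\sqrt q,\qquad \rho_\epsilon\le C\rho,\qquad c\le\tau\le C/\rho,\tag{8}$$

$$\int e^{|y-x|^2/8\epsilon}P(x,dy)\le C\tau(x)^2,\qquad 1+\sigma^2\le C\tau^\delta,\tag{9}$$

$$(1+\sigma^2)\rho\le C\tau^\gamma\rho_\epsilon,\tag{10}$$

$$\int_{\{\tau\ge4\}}\tau\rho\le C\epsilon.\tag{11}$$

*Proof.* Fix $x$ and write $t=|y-x|/\ell$. Functions with no argument are evaluated at $x$. We use the elementary bounds
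$$g(x,y)e^{t^2/8}\le C\kappa(x-y),\qquad m(y)\le e^tm(x).$$
With Lemma 1, the first gives $c\rho\le q\le Cm\le C$. Hence $w\le Cu$, and $n\le C\,Gu\le C\sqrt q$ by Jensen's inequality. This proves (8).

Consider the probability measure $\mu_x(dy)=g(x,y)\rho(y)\,dy/q$. It satisfies $\int e^{t^2/8}d\mu_x\le Cm/q\le C\tau$. Since $t/2\le\delta t^2/8+C$, Jensen's inequality gives
$$1\le M:=\int e^{t/2}d\mu_x\le C\tau^\delta .$$

We bound $n$ from below in two ways. First, $q(y)\le Ce^tm$, so
$$n=q\int q(y)^{-1/2}\mu_x(dy)\ge \frac{c\,q}{\sqrt m}\int e^{-t/2}d\mu_x\ge\frac{c\,q}{M\sqrt m}.\tag{12}$$
Second, if $|z-x|\le\ell$ then $g(z,y)\le e^{t/2}g(x,y)$, so $q(z)\le Mq$. Restricting the integral defining $n$ to $B(x,\ell)$ and using Lemma 1(i) gives $n\ge c\rho/\sqrt{Mq}$.

Take the geometric mean of these two bounds, with weights $\frac23$ and $\frac13$:
$$\frac{\rho_\epsilon}\rho=\frac n{\sqrt q}\ge\frac cM\Big(\frac qm\Big)^{1/3}\Big(\frac\rho q\Big)^{1/3}\ge c\,\tau^{-1/3-\delta}.\tag{13}$$

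Next, (8) and (12) give
$$\int e^{t^2/8}P(x,dy)\le \frac{C\,(\kappa*u)}{n}\le \frac{C\sqrt m}{n}\le \frac{CMm}{q}\le C\tau^2 .$$
By Jensen's inequality, $\sigma^2\le8\log(C\tau^2)$. This proves (9), and (10) follows from (9) and (13).

Finally, $m\le4(\sqrt m-u)^2$ wherever $\tau\ge4$. The triangle inequality in $L^2(\kappa)$ gives
$$(\sqrt m-u)^2(x)\le\int\kappa(z)\,|u(x-z)-u(x)|^2dz .$$
The integral of the right side over $x$ is at most $\int|z|^2\kappa\cdot\int|\nabla u|^2\le C\epsilon$. This proves (11). ∎

Suppose $\mathcal E(f)<\infty$. Then $G(wf^2)$ is finite almost everywhere. Up to a Gaussian factor it is a Laplace transform, whose domain of finiteness is convex. So it is finite everywhere, and $Tf$ is smooth. Differentiation gives the covariance formula of [1],
$$\nabla Tf(x)=\frac1{2\epsilon}\int(y-x)\big(f(y)-Tf(x)\big)P(x,dy).\tag{14}$$
By the Cauchy–Schwarz inequality,
$$|\nabla Tf|^2\le\frac{\sigma^2}2\Gamma f,\qquad |\nabla Tf|^2\le\frac{\sigma^2}{4\epsilon}T(f^2),\qquad |f-Tf|^2\le2\epsilon\,\Gamma f.\tag{15}$$

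**Lemma 3.** *Let $\delta,\gamma$ be as in Lemma 2.*

*(i) For bounded $f$ and $\Lambda\ge4$, $\quad\|\nabla Tf\|_2^2\le C\Lambda^\gamma\mathcal E(f)+C\Lambda^{\delta-1}\|f\|_\infty^2$.*

*(ii) For $f\in L^4$, $\quad\|Tf\|_2+\sqrt\epsilon\,\|\nabla Tf\|_2\le C\|f\|_4$.*

*Proof.* (i) On $\{\tau\le\Lambda\}$, use (10) and the first bound in (15). On $\{\tau>\Lambda\}$, (9) and the second bound in (15) give $|\nabla Tf|^2\le C\epsilon^{-1}\Lambda^{\delta-1}\|f\|_\infty^2\,\tau$. Now apply (11).

(ii) Use (10) with $\gamma=\frac12$, and the fact that $T$ is a contraction on $L^2(\rho_\epsilon)$:
$$\int(1+\sigma^2)T(f^2)\rho\le C\int\tau^{1/2}T(f^2)\rho_\epsilon\le C\Big(\int\tau\rho\Big)^{1/2}\Big(\int f^4\rho_\epsilon\Big)^{1/2}\le C\|f\|_4^2.$$
The claim follows from $(Tf)^2\le T(f^2)$ and (15). ∎

### B. Proof of Proposition 1

(i) As in [13], we compare the nonlocal energy with the gradient of a smoothed function. Assume $\mathcal E(f)<\infty$. Choose $\delta$ so small that $\beta=1+\gamma$ satisfies $\beta r<2$. By (8) and (10), $(1+\sigma^2)\rho^\beta\le C\rho_\epsilon$. In particular $\int\rho_\epsilon\ge c$. By (15),
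$$\int\big(|\nabla Tf|^2+|f-Tf|^2\big)\rho^\beta\le C\mathcal E(f).$$
Lemma 1(iii), applied to $Tf$, gives a constant $b$ with $\int|f-b|^2\rho^\beta\le C\mathcal E(f)$. By Hölder's inequality,
$$\int|f-b|^r\rho\le\Big(\int|f-b|^2\rho^\beta\Big)^{r/2}\Big(\int\rho^{(2-\beta r)/(2-r)}\Big)^{1-r/2}.$$
The last integral is finite by Lemma 1(ii). This proves (4). Any $\rho$-median of $f$ is within $2^{1/r}\|f-b\|_r$ of $b$, so (4) also holds with $b$ equal to a median.

(ii) By (4) and Fatou's lemma, the functions of finite energy, modulo constants, form a Hilbert space. The conjugate exponent of $p$ is below $3/2$. So, by (4) and (8), the functional $v\mapsto\int(h-\hat h_\epsilon)v\rho_\epsilon$ is bounded on this space. Hence there is $\phi_\epsilon$ of finite energy with
$$\mathcal E(\phi_\epsilon,v)=\int(h-\hat h_\epsilon)v\rho_\epsilon\quad\text{whenever }\mathcal E(v)<\infty.\tag{16}$$
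By (4), $\phi_\epsilon\in L^1(\rho_\epsilon)$. For bounded $v$, the left side of (16) equals $\epsilon^{-1}\int(\phi_\epsilon-T\phi_\epsilon)v\rho_\epsilon$. This gives (3).

For uniqueness, let $f=Tf$ with $f\in L^1(\rho_\epsilon)$. For every constant $b$ we have $|f-b|\le T|f-b|$, and the two sides have the same integral against $\rho_\epsilon$. They are therefore equal. The kernel is strictly positive, so $f-b$ has one sign. As $b$ is arbitrary, $f$ is constant. ∎

### C. Proof of Theorem 1

Write $\mathcal K_\epsilon h=\nabla T\phi_\epsilon$. This map is linear and vanishes on constants. Lemma 3(ii) gives $\epsilon\|\nabla Th\|_2\le C\sqrt\epsilon\|h\|_4$, so it suffices to prove parts 1 and 2 for $\mathcal K_\epsilon h$.

**Stability:** We use Stampacchia's truncation method [14]. Normalize so that $\|h\|_p=1$ and $0$ is a $\rho$-median of $\phi_\epsilon$. Then $|\hat h_\epsilon|\le C$. Put
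$$\gamma=\tfrac13+2\delta,\qquad r=\frac2{1+\gamma},\qquad s=\frac1{\gamma+1/p}.$$
Since $p>6$, we can fix $\delta$ so small that
$$s(1-\delta)>2.\tag{17}$$

Let $[\phi_\epsilon]_t$ be the truncation of $\phi_\epsilon$ to $[-t,t]$. Define
$$f_0=[\phi_\epsilon]_1,\qquad f_j=[\phi_\epsilon]_{2^j}-[\phi_\epsilon]_{2^{j-1}}\ \ (j\ge1),\qquad a_j=\int_{\{|\phi_\epsilon|\ge2^j\}}\rho .$$
Each $f_j$ is a nondecreasing, 1-Lipschitz function of $\phi_\epsilon$, so $\mathcal E(f_j)\le\mathcal E(\phi_\epsilon,f_j)$. By (16) and Hölder's inequality,
$$\mathcal E(f_0)\le C,\qquad \mathcal E(f_j)\le C2^ja_{j-1}^{1-1/p}\quad(j\ge1).\tag{18}$$

For $j\ge1$, $f_j$ has median zero, and $|f_j|=2^{j-1}$ on $\{|\phi_\epsilon|\ge2^j\}$. Thus (4) gives $4^ja_j^{1+\gamma}\le C\mathcal E(f_j)$. In terms of $b_j=2^{js}a_j$, this and (18) yield
$$b_j^{1+\gamma}\le Cb_{j-1}^{1-1/p},\qquad b_0\le1 .$$
By induction, $b_j\le C$ for all $j$. Substituting in (18) gives $\mathcal E(f_j)\le C4^j2^{-js(1+\gamma)}$.

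Apply Lemma 3(i) with $\Lambda=4\cdot2^{js}$ to obtain
$$\|\nabla Tf_j\|_2^2\le C4^j2^{-js(1-\delta)}.$$
By (17), $\sum_j\|\nabla Tf_j\|_2\le C$. Dominated convergence in (14) shows that $\nabla T\phi_\epsilon=\sum_j\nabla Tf_j$ pointwise. Hence $\|\mathcal K_\epsilon h\|_2\le C\|h\|_p$.

**Convergence:** By stability and the bound on $\mathsf K$ in Sec. II-B, it suffices to treat a dense set of $h$ in $L^p$. We use the functions $b-\Delta_\rho\psi$, with $b\in\mathbb R$ and $\psi\in C_c^\infty$.

Their density follows from Yau's Liouville argument [15]. Let $p'$ be the conjugate exponent, and suppose $v\in L^{p'}$ annihilates them. Then $\Delta(v\rho)+\nabla\cdot(v\rho\nabla V)=0$ in distributions. Since $\nabla V\in C^1$, interior elliptic regularity gives $v\in W^{2,2}_{\rm loc}\cap C^1$ and $\Delta_\rho v=0$. Testing with $\zeta^2v(1+v^2)^{p'/2-1}$, for a cutoff $\zeta$, gives
$$\int\zeta^2(1+v^2)^{p'/2-1}|\nabla v|^2\rho\le C\int|\nabla\zeta|^2|v|^{p'}\rho .$$
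Let $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$. Then $v$ is constant. It annihilates constants, so $v=0$.

Now let $h=-\Delta_\rho\psi$, so that $\mathsf K=\nabla\psi$. Put $h_\epsilon=(\psi-T\psi)/\epsilon$. By uniqueness, $\mathcal K_\epsilon h_\epsilon=\nabla T\psi$. Stability gives
$$\|\mathcal K_\epsilon h-\nabla\psi\|_2\le C\Big\|\frac{T\psi-\psi}\epsilon-\Delta_\rho\psi\Big\|_p+\|\nabla T\psi-\nabla\psi\|_2 .\tag{19}$$

Since $\rho$ is bounded, positive and $C^2$, we have $w\to u$ in $C^1_{\rm loc}$. Also $w\le C$ globally. Hence $n\to u$ and $T\psi\to\psi$ in $C^1_{\rm loc}$. Taylor's formula gives, locally uniformly,
$$\frac{n\,(T\psi-\psi)}\epsilon(x)=\frac1\epsilon\int g(x,y)w(y)\big(\psi(y)-\psi(x)\big)dy\ \longrightarrow\ u\Delta\psi+2\nabla u\cdot\nabla\psi=u\,\Delta_\rho\psi .$$
So the contribution of any compact set to the right side of (19) tends to zero.

If $x$ is at distance at least $1$ from $\operatorname{supp}\psi$, then (9) gives
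$$P(x,\operatorname{supp}\psi)\le\min\{1,Ce^{-1/(8\epsilon)}\tau^2\}\le Ce^{-1/(32\epsilon)}\tau^{1/2}.$$
At such points, (15) and (9) give $|T\psi|^p+\epsilon|\nabla T\psi|^2\le C_\psi e^{-1/(32\epsilon)}\tau$. Since $\int\tau\rho=1$, their contribution also tends to zero. This proves part 2.

**Rate:** Assume (A3) and $\epsilon\le1$. Let $Q$ denote a function $C\langle x\rangle^C$, independent of $\epsilon$, which may change from line to line.

We first show that $\phi$ and each of its derivatives are bounded by some $Q$. Choose an integer $k\ge1$ with $|h-\hat h|\le C\langle x\rangle^{k-1}$. Put $U=V-\min V+2k$, so that $U\ge c\langle x\rangle$ by Lemma 1(ii). Then
$$-\Delta_\rho U^k=kU^{k-1}\Big(2W+\Big(\frac12-\frac{k-1}U\Big)|\nabla V|^2\Big)\ge2kWU^{k-1}.$$
A large multiple $F$ of $U^k$ therefore satisfies $-\Delta_\rho F\ge|h-\hat h|$ outside a ball, and $F\ge|\phi|$ on that ball. Testing with $(\pm\phi-F)_+\in H^1$ gives $|\phi|\le F$ everywhere. Interior Schauder estimates on balls of radius $1/Q(x)$ then bound the derivatives of $\phi$.

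Next, let $f$ be any smooth function whose derivatives of order $\ge0$ are polynomially bounded. We claim that
$$|Tf-f-\epsilon\Delta_\rho f|\le\epsilon^2Q,\qquad |\nabla Tf-\nabla f|\le\epsilon Q .\tag{20}$$
Choose $b>0$ so small that $|V|+|\nabla V|\le C\epsilon^{-1/4}$ on $\{|x|\le\epsilon^{-b}+2\}$.

Suppose $|x|\ge\epsilon^{-b}$. Since $\log\tau\le V+C$, (9) bounds each moment of $|y-x|/\ell$ under $P(x,\cdot)$ by some $Q$. By (15), both left sides in (20) are at most $Q/\epsilon$. As $1/\epsilon\le|x|^{1/b}$, (20) follows after enlarging $Q$.

Suppose $|x|\le\epsilon^{-b}+1$. On $B(x,\epsilon^{1/4})$, the density is comparable to $\rho(x)$, and $\rho(x)\ge e^{-C\epsilon^{-1/4}}$. The complement of this ball contributes at most $Qe^{-c/\sqrt\epsilon}\le Q\epsilon^2\rho(x)$ to the integral of a polynomially bounded function against $g$ or $\nabla_xg$. Thus $c\rho\le q\le C\rho$ at $x$. Since $|\partial^j\rho|\le Q\rho$, Taylor's formula gives $|\partial^j(q-\rho)|\le\epsilon Q\rho$ for every multi-index $j$. From $w=u\,(q/\rho)^{-1/2}$ we obtain
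$$|\partial^j(w-u)|\le\epsilon Qu\qquad(|j|\le4).$$

For $|x|\le\epsilon^{-b}$, the same localization now gives $n\ge cu$ and
$$G(wf)=wf+\epsilon\Delta(wf)+O(\epsilon^2Qu),\qquad \nabla G(wf)=\nabla(wf)+O(\epsilon Qu).$$
Apply these expansions to $f$ and to $1$. They yield $n=u+O(\epsilon Qu)$, and then
$$n(Tf-f)=G(wf)-fGw=\epsilon u\Delta_\rho f+O(\epsilon^2Qu),$$
$$n\nabla Tf=\nabla G(wf)-Tf\,\nabla Gw=u\nabla f+O(\epsilon Qu).$$
Dividing by $n$ proves (20).

The derivation of (19) applies with $\psi=\phi$, and (20) bounds its right side by $O(\epsilon)$. Applying (20) to $h$ also gives $\epsilon\|\nabla Th\|_2=O(\epsilon)$. This proves part 3. For (G1), the extra term $\epsilon\nabla h$ is $O(\epsilon)$ in $L^2$. ∎

### D. Proof of Theorem 2

Let $\rho$ and $h$ be given by (5)-(6). All derivatives of $\rho^{(0)}$ and $\sqrt{\rho^{(0)}}$ are bounded, so the series below can be differentiated term by term.

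**Verification of (A1):** Write $x=(x_1,x')$. For $\rho^{(0)}$, the function $W$ is at least $c|x_1|+4|x'|^6-C|x'|^2-C$. It is thus bounded below by a radial function $\omega(|x|)\to\infty$. By rotation, each $u_k=(c_0e^{-A_k}\rho^{(k)})^{1/2}$ satisfies $\Delta u_k\ge\omega u_k$. From $u^2=\sum u_k^2$ and the Cauchy–Schwarz inequality,
$$u\Delta u=\sum u_k\Delta u_k+\sum|\nabla u_k|^2-|\nabla u|^2\ge\omega u^2 .$$
This proves (A1).

**The trap:** Fix $\epsilon>0$. For the rest of this proof, constants may depend on $\epsilon$ but not on $k$, and $k$ is large. Write $A=A_k$, $\alpha=\alpha_k$ and $R=\sqrt{4\epsilon A}$, so that
$$g(x,y)=Ce^{-A|x-y|^2/R^2}.$$
The notation $X\lesssim Y$ means $X\le e^{o(A/k)}Y$, uniformly in the points concerned. We use that $k\alpha\to0$, and that every positive power of $A$ dominates every power of $k/\alpha$.

Define the tubes $U_j=\{D_j\le A^{1/3}\}$ for $0\le j\le k$, and put
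$$\xi(x)=\frac{(x\cdot v_k)\sin\alpha}R,\qquad S=U_k\cap\{\xi\ge\sqrt{2/3}\},\qquad S'=U_k\cap\{\xi\ge\tfrac12\}.$$
For $j<k$ we have $\sin|\alpha_j-\alpha_k|\ge\sin\alpha$. Therefore
$$D_j(x)\ge\xi(x)R-A^{1/3}\ge R/4\qquad(x\in S',\ j<k).\tag{21}$$
So $\rho^{(j)}\le e^{-cA^2}\sqrt{\rho^{(j)}}$ on $S'$ for $j<k$. The components with $j\ge k$ have total weight at most $Ce^{-A}$. It follows that
$$\sup_{S'}\rho+\int_{S'}\rho\le Ce^{-A}.\tag{22}$$
Outside $U_0\cup\dots\cup U_k$,
$$\rho\le Ce^{-A^{4/3}}+Ce^{-(k+1)A}\le e^{-6A}.\tag{23}$$

Since $\xi(z_k)\to\infty$, we have $B(z_k,2)\subset S$. By (22), the $k$-th term of (6), and each of its derivatives, has $L^p$ norm $O(e^{(1/6+1/k-1/p)A_k})$. This is summable for every $p<6$. So $h$ has the stated integrability, and Proposition 1(ii) applies.

Put $\theta=\sqrt{\rho/q}$, so that $w=\theta u$ and $\theta\le C$. Let $x\in S'$ with $\xi(x)\le1$. Then $|x|^{3/2}=o(A/k)$, so $\rho\gtrsim1$ on the unit ball about the projection of $x$ onto $\mathbb Rv_0$. That ball lies within distance $\xi(x)R+A^{1/3}+1$ of $x$. Hence $q(x)\gtrsim e^{-A\xi(x)^2}$. With (22), this gives
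$$\theta(x)\lesssim e^{-A(1-\xi(x)^2)/2}\qquad(x\in S').\tag{24}$$
When $\xi(x)>1$, (24) follows from $\theta\le C$.

**Flow across the boundary:** We claim that
$$J(x,y):=\theta(x)\theta(y)g(x,y)\big(u(x)+u(y)\big)\lesssim e^{-5A/6}\qquad(x\in S,\ y\notin S).\tag{25}$$
If $|x-y|\ge R$, then $J\le Ce^{-A}$. If $|x-y|<R$, there are three cases.

(i) *$y\in U_k$.* Then $\xi(y)<\sqrt{2/3}\le\xi(x)$ and $|\xi(x)-\xi(y)|\le\alpha$. Both points lie in $S'$ and have $\xi^2=\frac23+O(\alpha)$. By (22) and (24), $J\lesssim e^{-A/6}e^{-A/6}e^{-A/2}$.

(ii) *$y\in U_j$ for some $j<k$.* Write $\xi=\xi(x)$. By (21), $|x-y|\ge\xi R-2A^{1/3}$, and in particular $\xi\le2$. By (24),
$$J\lesssim e^{-A(1-\xi^2)/2}e^{-A\xi^2}=e^{-A(1+\xi^2)/2}\le e^{-5A/6}.$$

(iii) *$y$ lies in none of the tubes.* By (23), $u(y)\le e^{-3A}$. The ball $B(x,\ell)$ lies within distance $2R$ of $y$, so Lemma 1(i) gives $q(y)\ge ce^{-4A}\rho(x)$. Hence $\theta(y)u(x)\le Ce^{-A}$, and so $J\le Ce^{-A}$.

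This proves (25). Now put $\Psi=(1_S-T1_S)\rho_\epsilon$. Then
$$\frac{|\Psi(x)|}{u(x)}=\int_{\{y:\,1_S(y)\ne1_S(x)\}}\theta(x)\theta(y)g(x,y)u(y)\,dy .$$
By (25) and the symmetry of $J$, the integrand is $\lesssim e^{-5A/6}$. It is also at most $Cg(x,y)u(y)$. Take the geometric mean of these bounds with weights $1-1/A$ and $1/A$. Young's inequality and Lemma 1(ii) give
$$\|\Psi/u\|_{L^2(dx)}\lesssim e^{-5A/6}\,\|g(0,\cdot)^{1/A}\|_{L^1(dx)}\,\|u^{1/A}\|_{L^2(dx)}\lesssim e^{-5A/6},\tag{26}$$
since each of the two norms is $O(A^{d/2})$.

**Mass of the source:** On $B(z_k,R+2)$ we have $D_j\ge R$ for all $j<k$, so $\rho\le Ce^{-A}$ there. Since $g\le Ce^{-A}$ at distances beyond $R$, we get $q\le Ce^{-A}$ on $B(z_k,2)$. On the same ball $\rho\gtrsim e^{-A}$, because $|z_k|^{3/2}=A^{9/10}$. Therefore
$$w\gtrsim e^{-A/2}\ \text{ on }B(z_k,2),\qquad \rho_\epsilon\gtrsim e^{-A}\ \text{ on }B(z_k,1).\tag{27}$$
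We have $h\ge0$, and $\hat h_\epsilon\int_S\rho_\epsilon\le Ce^{-A}$ by (8) and (22). Hence
$$\int_S(h-\hat h_\epsilon)\rho_\epsilon\gtrsim e^{-5A/6+A/k}.\tag{28}$$

**Estimate for the bias:** By (3) and reversibility,
$$\epsilon\int_S(h-\hat h_\epsilon)\rho_\epsilon=\int\phi_\epsilon\Psi\le\|\phi_\epsilon\|_2\,\|\Psi/u\|_{L^2(dx)}.$$
With (26) and (28), this gives $\|\phi_\epsilon\|_2\ge e^{(1-o(1))A_k/k}$. Letting $k\to\infty$ shows that $\phi_\epsilon\notin L^2$. By (3), $T\phi_\epsilon\notin L^2$. By (2), $\nabla T\phi_\epsilon\notin L^2$. On the other hand, $\mathsf K$, $\nabla h$ and $\nabla Th$ belong to $L^2$, the last by Lemma 3(ii). This proves part 1.

**Estimate for the spectral gap:** This is the usual bottleneck bound; cf. [16]. By (22) and (26),
$$\epsilon\,\mathcal E(1_S)=\int_S\Psi\le\|\Psi/u\|_{L^2(dx)}\Big(\int_S\rho\Big)^{1/2}\lesssim e^{-4A/3}.$$
The masses $\int_S\rho_\epsilon$ and $\int_S\rho$ tend to zero, and both are $\gtrsim e^{-A}$ by (27). So the Rayleigh quotient of $1_S$ is $\lesssim e^{-A/3}\to0$. Also $\inf_b\|1_S-b\|_r^2\gtrsim e^{-2A/r}$, which contradicts (4) when $r>3/2$. ∎

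**Remark 2.** Before discretizing in time, [1] writes the fixed-point equation with $\tilde h=\epsilon^{-1}\int_0^\epsilon T_sh\,ds$ in place of $h$. Any solution of that equation in $L^1(\rho_\epsilon)$ also has infinite bias. Indeed, $\tilde h\ge0$, and $\tilde h\in L^2$ by Lemma 3(ii). The bounds $w\gtrsim e^{-A/2}$ and $n\le Ce^{-A/2}$ on $B(z_k,1)$ are uniform over bandwidths in $[\epsilon/2,\epsilon]$. So $\tilde h\gtrsim e^{(1/6+1/k)A}$ on that ball, and (28) holds for $\tilde h$ with any centering constant.

### E. Proof of Proposition 2

Let $\rho$ be given by (7). The integral of $1/\nu$ over each notch is at most $4$. So, for $x\ge0$,
$$\int_0^x\rho^{-1}\le Ce^x,\qquad \int_x^\infty\rho\le Ce^{-x}.$$
Muckenhoupt's criterion [17] states that boundedness of the product of these two integrals implies $\int_0^\infty|F-F(0)|^2\rho\le C\int_0^\infty|F'|^2\rho$. By symmetry, (2) follows. The Cauchy–Schwarz inequality also gives
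$$|F(x)-F(y)|\le Ce^{(|x|+|y|)/2}\|F'\|_2.\tag{29}$$

**Solvability:** Let $\epsilon\le1$. Every interval $[x-2,x+2]$ contains a set of measure $1$ on which $\nu=1$. Hence $ce^{-1/\epsilon}e^{-|x|}\le q\le Ce^{-|x|}$, and
$$c\,\nu e^{-|x|/2}\le w\le Ce^{1/(2\epsilon)}\nu e^{-|x|/2},\qquad n\ge c\,\epsilon^{-1/2}e^{-1/\epsilon}e^{-|x|/2}.\tag{30}$$
Thus $\rho_\epsilon$ is comparable to $\rho$, with constants depending on $\epsilon$. Moreover,
$$P(x,dy)\le C\exp\Big(\frac3{2\epsilon}+\frac{|x-y|}2-\frac{|x-y|^2}{4\epsilon}\Big)dy .$$
Using this bound for $|x-y|\ge4$ gives $\epsilon\sigma^2\le C$, uniformly in $x$ and $\epsilon$.

For fixed $\epsilon$, (15) and (2) now give (4) with $r=2$ and a constant depending on $\epsilon$. The proof of Proposition 1(ii) then solves (3), uniquely up to a constant. By symmetry $\hat h_\epsilon=0$, so $\phi_\epsilon=T\phi_\epsilon+\epsilon x$ is smooth. By (14), $|(Th)'|\le\sigma^2/2$. Hence $|\mathsf K_\epsilon-\phi_\epsilon'|\le C$ for both gain formulae. It remains to bound $\|\phi_\epsilon'\|_2$ from below.

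**Lower bound:** Let $k\to\infty$, and put $A=k!$, $\eta=e^{-A}$ and $\epsilon=\epsilon_k=3\eta^2/(8A)$. Then $e^{-\eta^2/4\epsilon}=\eta^{2/3}$ and $\eta^2\ll\ell\ll\eta$.

The notches before the $k$-th have $\nu\ge e^{-A/k}$. The later notches, and the transition layers of the $k$-th, have width $o(\ell)$. So for every $x$ we have $\nu\ge e^{-A/k}\nu(x)$ on at least a quarter of $[x-\ell,x+\ell]$. It follows that $q\ge ce^{-A/k}\rho$, and hence $w\le\eta^{-o(1)}e^{-|x|/2}$ everywhere.

If $|x-k|\le\eta$, then an interval of length $\ell$ on which $\nu=1$ lies within distance $(1+o(1))\eta$ of $x$. So $q(x)\ge\eta^{2/3+o(1)}$ and $w(x)\le\eta^{2/3-o(1)}$. Treating the regions $|x-k|\le\eta$ and $|x-k|>\eta$ separately gives
$$I:=\int e^{|x|/2}w(x)e^{-(x-k)^2/4\epsilon}dx\le\eta^{5/3-o(1)}.$$

Integrate (3) against $\rho_\epsilon$ over $(k,\infty)$. For $y<k<x$ we have $(x-y)^2\ge(x-k)^2+(y-k)^2$. With (29), this gives
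$$\epsilon\int_k^\infty x\rho_\epsilon=\iint_{y<k<x}\big(\phi_\epsilon(x)-\phi_\epsilon(y)\big)w(x)w(y)g(x,y)\,dx\,dy\le C\epsilon^{-1/2}I^2\|\phi_\epsilon'\|_2\le\eta^{7/3-o(1)}\|\phi_\epsilon'\|_2 .$$
By (30), $w\ge ce^{-k/2}$ on $[k+\frac14,k+\frac34]$. So the left side is at least $c\,\epsilon e^{-k}=\eta^{2+o(1)}$. Therefore
$$\|\phi_\epsilon'\|_2\ge\eta^{-1/3+o(1)}=\epsilon_k^{-1/6+o(1)}.\qquad∎$$
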